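# Solving Quantum Zero-Sum Games in Square-Root Time: Additive Dimension Dependence Beyond the Quantum OR Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublinear-time SDP solvers, quantum and classical, have costs that are additive in the matrix dimension $n$ and the number of constraints $m$. They achieve this by reusing samples of one player's state while the other player responds with a classical index. We ask whether additivity survives when the constraint player also holds an $m$-dimensional quantum state. In that setting, sample reuse conflicts with no-cloning.

We show that it does survive. Given a block-encoded payoff observable on $\mathbb C^n\otimes\mathbb C^m$, our quantum algorithm prepares an $\varepsilon$-equilibrium and estimates the game value with $(\sqrt n+\sqrt m)\operatorname{poly}(\log(nm),1/\varepsilon)$ queries and gates. It uses $\operatorname{poly}(\log(nm),1/\varepsilon)$ qubits and no QRAM. The dimension dependence is optimal up to logarithmic factors, and it extends to bounded-radius SDPs with an $m\times m$ matrix inequality constraint. The proof shows that a regularized equilibrium can be cloned with the help of the oracle, and then turns cloning along a continuous path into preparation.

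## 1 Introduction

A quantum zero-sum game is specified by a Hermitian $U$ on $\mathbb C^n\otimes\mathbb C^m$ with $\|U\|\le1$. Its value is
$$\operatorname{val}(U)=\max_\rho\min_\sigma\operatorname{Tr}[U(\rho\otimes\sigma)],$$
where $\rho$ and $\sigma$ are density matrices. We call $(\rho,\sigma)$ an $\varepsilon$-equilibrium if
$$\max_{\rho'}\operatorname{Tr}[U(\rho'\otimes\sigma)]-\min_{\sigma'}\operatorname{Tr}[U(\rho\otimes\sigma')]\le\varepsilon .$$
Bounded-radius SDPs with $m$ scalar constraints reduce to the block-diagonal case $U=\sum_jA_j\otimes|j\rangle\langle j|$. A general $U$ replaces the list of constraints by one $m\times m$ matrix inequality.

For block-diagonal $U$ and fixed accuracy, quantum solvers run in time $\widetilde O(\sqrt n+\sqrt m)$ [BKL+19, AG19]. The two costs add because the Quantum OR lemma [HLM17] lets a few Gibbs samples serve a search through all constraints. Brandão, Dalzell, Gilyén and Vasconcelos [BDGV26] recently reproduced this reuse classically and obtained time $\widetilde O(n+m)$. In all of these algorithms the constraint player responds with indices, which can be stored and copied for free. This suggests the following question.

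> *Does the additive dependence on $n$ and $m$ survive when the constraint player's response is itself a quantum state?*

There is a reason to doubt it. For $U=-\mathrm{SWAP}$, the best response to a pure state is that same state. Producing a response while keeping $k$ samples intact is then cloning, whose optimal fidelity is $(k+1)/(k+n)$ [Wer98]. If responses instead consume samples, each round of multiplicative weights needs several fresh copies of the earlier iterates. The cost of this recursion is exponential in the number of rounds.

We nevertheless answer the question in the *affirmative*.

### 1.1 Comparison with Prior Works

| Payoff observable | Model | Paper | Dimension dependence |
|---|---|---|---|
| Block diagonal | Classical | [BDGV26] | $\widetilde O(n+m)$ |
| Block diagonal | Quantum | [BS17] | $\widetilde O(\sqrt{nm})$ |
| Block diagonal | Quantum | [BKL+19, AG19] | $\widetilde O(\sqrt n+\sqrt m)$ |
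| General | Classical | [JW09, VVM+23] | at least $nm$ |
| General | Quantum | This work | $\widetilde O(\sqrt n+\sqrt m)$ |

*Table 1. Running times at fixed accuracy and sparsity.*

The algorithms of Jain and Watrous [JW09] and Vasconcelos et al. [VVM+23] read all of $U$ and store explicit density matrices. One can also rewrite a matrix inequality as $m^2$ scalar constraints and call a quantum SDP solver. This may multiply the dual radius by $m$, so the resulting bound is a large power of $m$. We know of no earlier algorithm for general games with running time $o(\min\{n,m\})$. A similar divide appears in complexity theory, where Ghosh and Watrous [GW20] improved the upper bound on one-turn refereed games when one message is classical or is measured first.

We solve a nonlinear equation for a quantum state. Earlier approaches to such equations include iteration with a multiplicative cost per step [LO08, DP24] and linear embeddings for weak nonlinearities [LKK+21, XXWG21]. The nonlinearity here is strong.

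### 1.2 Main Result 1: Cloning a Regularized Equilibrium

For each inverse temperature $\beta$ we define a pure state $\psi_\beta$ that encodes a regularized equilibrium.

**Theorem 1.1 (Informal cloning theorem).** *For some $J=\operatorname{poly}(\log(nm),1/\varepsilon)$, one can turn $J$ copies of $\psi_\beta$ into $2J$ copies, with constant success probability, in time $\sqrt{n+m}\,\operatorname{poly}(\log(nm),1/\varepsilon)$.*

Copies of $\psi_\beta$ give a noisy version of the Hamiltonian that each player faces. The noise is small in one of two natural operator norms, but it can be $\sqrt{n+m}$ times larger in the other. Preparing a Gibbs state is sensitive to both. We control the second norm by inserting an energy filter between the copies and the payoff observable. The filter depends on the Hamiltonian being estimated, so it is defined by a self-consistency equation. The zero-sum property makes that equation well conditioned.

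### 1.3 Main Result 2: A Square-Root-Time Solver

**Theorem 1.2 (Informal solver).** *An $\varepsilon$-equilibrium can be prepared, and $\operatorname{val}(U)$ can be estimated within $\varepsilon$, in time $(\sqrt n+\sqrt m)\operatorname{poly}(\log(nm),1/\varepsilon)$ on $\operatorname{poly}(\log(nm),1/\varepsilon)$ qubits.*

We prove both theorems in a calculus of formal factorizations, in which every short derivation compiles into a circuit. In this calculus, Theorem 1.1 says that an element $e_\beta$ representing $\psi_\beta^{\otimes J}$ is idempotent. Commuting idempotents that are close together are equal. Hence $e_\beta$ is constant along the path, and it equals $e_0=1$. Compiling this identity prepares $\psi_\beta$ from scratch, and the costs along the path add.

Several ingredients are adapted from earlier work. The calculus is a gate-counting version of the dual adversary bound, and its compilation follows the effective spectral gap argument [Rei09, LMR+11]; see also the catalysts of [BJY24]. The two norms are the row and column norms of operator space theory [Pis03]. We also use Hastings' quantum belief propagation [Has07]. Related ideas are cloning with a verifier [FGH+10], preparation along a path [AT03], and reuse of Gibbs samples through energy filtering [CG26]. Those three methods are given the verifier or Hamiltonian, whereas here the Hamiltonian depends on the unknown state.

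### 1.4 Discussion

Additivity in $n$ and $m$ therefore does not require either player to be classical. As one consequence, a one-turn quantum refereed game with $w$-qubit messages can be decided in time $2^{w/2}$, up to polynomial factors. This is the cost of Grover search for a single $w$-bit witness.

The polynomial in $1/\varepsilon$ and $\log(nm)$ has large degree, and we have not tried to optimize it. For block-diagonal games the earlier solvers remain faster. Our strategies are output as quantum states. The optimal accuracy dependence is open.

**Remaining Paper Organization.** Section 2 fixes conventions. Section 3 defines the regularized equilibrium, and Section 4 analyzes the filtered equation. Section 5 introduces the calculus. Section 6 proves the cloning theorem, and Section 7 derives the solver.

## 2 Preliminaries

### 2.1 Access Model and Polynomial Bounds

Assume $n,m\ge2$ and $\varepsilon,\delta\in(0,1/2)$, and put $N=n+m$. The input is a unitary $O$ with $(\langle0^a|\otimes I)O(|0^a\rangle\otimes I)=U$, where $a\ge1$. A query is a controlled use of $O$ or $O^\dagger$. The informal statements above take $a$ to be polylogarithmic. We allow arbitrary two-qubit gates and exact classical arithmetic.

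Let $q=\lceil C_0\log_2(aN/(\varepsilon\delta))\rceil$ for a large constant $C_0$. The letter $P$ denotes a fixed polynomial in $a$, $q$ and $1/\varepsilon$, which may change between occurrences.

An object is *known* if it can be computed from $n,m,a,\varepsilon,\delta$ in time $P$. An operator is *available* if it is a block of a known circuit with at most $P$ gates and queries.

### 2.2 Matrix Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Let $\Omega=\sum_{i=1}^N|i\rangle|i\rangle$. For an $N\times N$ matrix $X$, set
$$\operatorname{col}X=(X\otimes I)\Omega,\qquad \operatorname{row}X=\Omega^\dagger(X\otimes I).$$
Both are linear in $X$, and
$$\operatorname{col}(AXB)=(A\otimes B^\top)\operatorname{col}X,\quad \operatorname{row}(XB)=(\operatorname{row}X)(B\otimes I),\quad(\operatorname{col}X)^\dagger=\operatorname{row}X^\dagger.\tag{1}$$

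Let $\Lambda=\lceil\ln(5N)\rceil$. Let $\mathcal H$ be the Hilbert space of tuples $(X_\ell)_{\ell=0}^\Lambda$ of $N\times N$ matrices, with the Frobenius norm. On tuples, $\operatorname{col}$ and $\operatorname{row}$ concatenate the components.

### 2.3 Standard Tools

**Fact 2.1 (Chebyshev transforms [GSLW19]).** *If $E$ is available and $p$ is the Chebyshev polynomial of degree $2j$, then $p(\sqrt{E^\dagger E})$ is a block of an explicit circuit. The circuit consists of $j$ repetitions of a fixed circuit with $P$ gates and queries.*

**Fact 2.2 (Quantum belief propagation [Has07]).** *Let $\mu(t)=\frac2\pi\ln\coth\frac{\pi|t|}2$. For Hermitian $H$ and $V$,*
$$\frac{d}{ds}e^{H+sV}=\tfrac12\big(V_se^{H+sV}+e^{H+sV}V_s\big),\qquad V_s=\int_{\mathbb R}\mu(t)\,e^{it(H+sV)}Ve^{-it(H+sV)}\,dt.$$

Since $\int\mu(t)e^{2|t|}dt<\infty$, the identity extends by analytic continuation to all complex $V$ with $\|V\|<1$, for $0\le s\le1$.

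**Fact 2.3 (Implicit functions).** *Let $\Psi(V,p)$ be a holomorphic map between Banach spaces, bounded by $P$ on $\{\|V\|<1/2,\ \|p\|<1\}$. Suppose $\Psi(0,0)=0$ and $\|(I-\partial_V\Psi(0,0))^{-1}\|\le P$. Then, for a larger $P$ and every $\|p\|\le1/P$, the equation $V=\Psi(V,p)$ has a solution with $\|V\|<1/2$.*

This follows from Cauchy's estimates and the contraction mapping theorem.

## 3 A Regularized Equilibrium

### 3.1 Definition and Accuracy

Write $\mathbb C^N=\mathbb C^n\oplus\mathbb C^m$, with projectors $\Pi_A$ and $\Pi_B$. Extend $U$ by zero to $\mathbb C^N\otimes\mathbb C^N$. For $0\le\beta\le\beta_*:=8(\Lambda+4)/\varepsilon$, define
$$W=\beta\big(U-\mathrm{SWAP}\,U\,\mathrm{SWAP}-4\Pi_A\otimes\Pi_A-4\Pi_B\otimes\Pi_B\big),\qquad\Phi(X)=\operatorname{Tr}_2[W(I\otimes X)].$$
For known $\beta$, the operator $W/(10\beta_*)$ is available. The map $\Phi$ commutes with adjoints and satisfies $\|\Phi(X)\|\le P\|X\|_1$. For $A,B\in\mathcal H$,
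$$\Phi\Big(\sum_\ell A_\ell B_\ell\Big)=(I\otimes\operatorname{row}B)(W\otimes I)(I\otimes\operatorname{col}A).\tag{2}$$
The two terms of $W$ that contain $U$ together contribute an imaginary number to $\operatorname{Tr}[W(X^\dagger\otimes X)]$. Hence
$$\operatorname{Re}\operatorname{Tr}[X^\dagger\Phi(X)]\le0\quad\text{for every complex }X.\tag{3}$$

For $0\le\ell\le\Lambda$, set
$$\phi_\ell(x)=\frac1{1+e^{\ell-x}},\qquad c_\ell=\frac{e^\ell}N\le14,\qquad g(x)=\sum_\ell c_\ell^2\phi_\ell(x)^3.$$
Note that $c_\ell\phi_\ell(x)=(1-\phi_\ell(x))e^x/N$. The function $g$ plays the role of a Gibbs weight, and the $\phi_\ell$ will be the energy filters. A *regularized equilibrium* is a Hermitian solution of
$$H=\Phi(g(H))+4\beta I.\tag{4}$$
Every $\Phi(X)$ is block diagonal. Thus $H=H_A\oplus H_B$ and $g(H)=\tau_A\rho\oplus\tau_B\sigma$, for density matrices $\rho,\sigma$ and positive numbers $\tau_A,\tau_B$.

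**Lemma 3.1 (Size and accuracy).** *Every solution satisfies $\|H\|\le P$ and $\|e^H/N\|_F\le11$. If $\beta=\beta_*$, then $\tau_A,\tau_B\ge1/4$ and $(\rho,\sigma)$ is an $\varepsilon$-equilibrium.*

*Proof.* Since $\phi_\ell(x)\le\min\{1,e^{x-\ell}\}$, summing two geometric series gives $g(x)\le3e^{2x}/N^2$. Therefore $xg(x)\ge g(x)-4.1/N^2$. Equation (4) reads
$$H_A=\beta\tau_B\operatorname{Tr}_2[U(I\otimes\sigma)]+4\beta(1-\tau_A)I,\qquad H_B=-\beta\tau_A\operatorname{Tr}_1[U(\rho\otimes I)]+4\beta(1-\tau_B)I.$$
With $\tau=\tau_A+\tau_B$, we obtain
$$\tau-4.1/N\le\operatorname{Tr}[Hg(H)]=4\beta(\tau-\tau_A^2-\tau_B^2)\le2\beta\tau(2-\tau).$$
Hence $\tau<2$, and so $\|H\|\le P$.

The function $g$ is increasing and $g(\Lambda)\ge c_\Lambda^2/8>2$, so $\lambda_{\max}(H)<\Lambda$. For $0\le x\le\Lambda$, the term $\ell=\lfloor x\rfloor$ gives $g(x)\ge e^{2x}/(60N^2)$. Thus $\|e^H/N\|_F^2\le60\tau+1/N\le121$.

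Now let $\beta=\beta_*$. From $\lambda_{\max}(H_A)<\Lambda$ we get $4(1-\tau_A)\le2+\Lambda/\beta\le3$. So $\tau_A\ge1/4$, and likewise $\tau_B\ge1/4$. Also $\operatorname{Tr}[H_A\rho]\ge1-4.1/(N\tau_A)\ge-4$. The maximizing player can therefore gain at most $(\Lambda+4)/(\beta\tau_B)\le\varepsilon/2$ by deviating. The same holds for the other player. ∎

### 3.2 Linear Stability

Fix a solution $H$. Define the tuples
$$G(K)=(c_\ell\phi_\ell(K))_\ell,\qquad w(K)=\big(c_\ell\phi_\ell(K)^p\big)_{\ell,\ p\in\{1,\,3/2,\,2\}}.$$
Let $\Theta=G(H)$ and $\chi=(c_\ell\phi_\ell(H)^2)_\ell$. These are the $p=1$ and $p=2$ parts of $w(H)$. The $p=3/2$ part is a purification of $g(H)$.

Each function $c_\ell\phi_\ell^p$ is at most $e^x/N$. Its divided difference at $(x,y)$ is at most $2(e^x+e^y)/N$. Working entrywise in an eigenbasis of $H$, Lemma 3.1 gives
$$\|w(H)\|_F^2=O(\log N),\qquad\|Dw(H)[V]\|_F\le P\|V\|.\tag{5}$$

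Let $\mathcal D=DG(H)$. Abbreviating $\phi_\ell(H)$ to $\phi_\ell$, define maps from $\mathcal H$ to matrices by
$$\mathcal M_1X=\sum_\ell c_\ell X_\ell\phi_\ell^2,\qquad\mathcal M_2X=\sum_\ell c_\ell\phi_\ell X_\ell\phi_\ell,\qquad\mathcal M_3X=\sum_\ell c_\ell\phi_\ell^2X_\ell.$$
By Cauchy–Schwarz, $\|\mathcal M_iX\|_1\le\|\Theta\|_F\|X\|_F$.

**Lemma 3.2 (Stability).** *Let $\mathcal M=\mathcal M_3$, or $\mathcal M=\mathcal M_1+s\mathcal M_2+\mathcal M_3$ with $s\in\{0,\pm1\}$. Then $(I-\Phi\mathcal M\mathcal D)^{-1}$ has norm at most $P$ on matrices with the operator norm. Also, $(I-\mathcal D\Phi\mathcal M)^{-1}$ has norm at most $P$ on $\mathcal H$.*

*Proof.* Work in an eigenbasis of $H$. Let $\phi_{\ell i}$ be the eigenvalues of $\phi_\ell$, and let $d_{\ell ij}\in[0,1]$ be the corresponding divided differences. The maps $\mathcal M_1\mathcal D$, $\mathcal M_2\mathcal D$ and $\mathcal M_3\mathcal D$ multiply $V_{ij}$ by, respectively,
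$$\sum_\ell c_\ell^2d_{\ell ij}\phi_{\ell j}^2,\qquad\sum_\ell c_\ell^2d_{\ell ij}\phi_{\ell i}\phi_{\ell j},\qquad\sum_\ell c_\ell^2d_{\ell ij}\phi_{\ell i}^2.$$
Put $Q_i=\langle V,\mathcal M_i\mathcal DV\rangle$ and $Q=\langle V,\mathcal M\mathcal DV\rangle$. In the first case $Q=Q_3$, and in the second $Q\ge(Q_1+Q_3)/2$.

Since $d_{\ell ij}^2\le d_{\ell ij}$, we have $\sum_\ell\|\phi_\ell(\mathcal DV)_\ell\|_F^2\le Q_3$ and $\sum_\ell\|(\mathcal DV)_\ell\phi_\ell\|_F^2\le Q_1$. Cauchy–Schwarz against $\Theta$ then gives $\|\mathcal M\mathcal DV\|_1\le P\sqrt Q$.

Suppose $V-\Phi\mathcal M\mathcal DV=V_0$. Take the inner product with $\mathcal M\mathcal DV$ and use (3) to get $Q\le P\sqrt Q\,\|V_0\|$. Hence $\|V\|\le\|V_0\|+P\sqrt Q\le P\|V_0\|$. The second claim follows from (5) and the identity $(I-\mathcal D\Phi\mathcal M)^{-1}=I+\mathcal D(I-\Phi\mathcal M\mathcal D)^{-1}\Phi\mathcal M$. ∎

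**Corollary 3.3 (The path).** *There is a path of solutions $H_\beta$, $0\le\beta\le\beta_*$, with $H_0=0$, along which the unit vector*
$$\psi_\beta=v_\beta/\|v_\beta\|,\qquad v_\beta=|0\rangle\oplus\operatorname{col}w(H_\beta),$$
*is $P$-Lipschitz in $\beta$.*

*Proof.* We have $Dg(H)=(\mathcal M_1+\mathcal M_2+\mathcal M_3)\mathcal D$. By Lemma 3.2 and the implicit function theorem, every Hermitian solution continues locally with $\|dH/d\beta\|\le P$. This bound is uniform, so the solution $H_0=0$ continues to $\beta_*$. Now use (5) and $\|v_\beta\|\ge1$. ∎

## 4 The Filtered Equation

Fix $\beta$ and write $H=H_\beta$. For $A,B\in\mathcal H$ near $\Theta$, consider the equation
$$K=\Phi\Big(\sum_\ell A_\ell B_\ell\,\phi_\ell(K)\Big)+4\beta I.\tag{6}$$
When $A=B=\Theta$, it is solved by $K=H$. Copies of $\psi_\beta$ will supply $A$ and $B$, and the last factor is the filter. We need bounds on the Taylor coefficients of $K$ viewed as operators on tensor powers.

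Let $F$ be an operator-valued holomorphic germ at $0\in\mathcal H$. Write its symmetric Taylor expansion in three ways:
$$F(X)=\sum_r\sum_{i=(i_1,\dots,i_r)}X_{i_1}\cdots X_{i_r}F_i=\sum_rS_r\big(I\otimes(\operatorname{col}X)^{\otimes r}\big)=\sum_r\big(I\otimes(\operatorname{row}X)^{\otimes r}\big)T_r.\tag{7}$$
Here each $i_k$ indexes a scalar coordinate of $\mathcal H$. For a radius $\theta>0$, define
$$|F|_{\mathsf L}=\sum_r\theta^r\|S_r\|=\sum_r\theta^r\Big\|\sum_{|i|=r}F_iF_i^\dagger\Big\|^{1/2},\qquad|F|_{\mathsf R}=\sum_r\theta^r\|T_r\|=\sum_r\theta^r\Big\|\sum_{|i|=r}F_i^\dagger F_i\Big\|^{1/2}.$$
Both norms are submultiplicative, since symmetrizing a coefficient does not increase its norm. Transposition exchanges them. Their maximum is the *two-sided* norm. For germs whose values are matrices or tuples, we also use the *weak* and *strong* norms
$$|F|_{\rm w}=|\operatorname{col}F|_{\mathsf L}=|\operatorname{row}F|_{\mathsf R},\qquad|F|_{\rm s}=|\operatorname{col}F|_{\mathsf R}=|\operatorname{row}F|_{\mathsf L}=\sum_r\theta^r\Big(\sum_{|i|=r}\|F_i\|_F^2\Big)^{1/2}.$$

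A germ is *left-bounded* if $|F|_{\mathsf L}\le P$ for some $\theta\ge1/P$, and *right-bounded* is defined likewise. By shrinking $\theta$, we can make the norm of $F-F(0)$ smaller than any given inverse polynomial. The same definitions apply to germs on $\mathcal H\oplus\mathcal H$.

**Proposition 4.1 (Solutions of the filtered equation).** *Equation (6) has a solution germ $K_i(X)$ with $K_i(0)=H$ in each of the following cases.*

| Case $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $A$ | $\Theta+X$ | $G(K_2)$ | $\Theta+X$ | $\Theta$ |
| $B$ | $\Theta$ | $\Theta+X$ | $G(K_2)$ | $\Theta+X$ |

*These germs have the following properties.*

(a) *The germs $K_i$, $\operatorname{col}A$, $\operatorname{row}B$ and $\operatorname{col}w(K_i)$ are left-bounded for $i=1,3$ and right-bounded for $i=2,4$.*

(b) *The germ $u=G(K_2)-\Theta$ satisfies $u(X^\dagger)=u(X)^\dagger$.*

(c) *For $i=1,3$, there is a left-bounded $Z_i$ with $\operatorname{col}X=Z_i\operatorname{col}(\Theta+X-G(K_i))$.*

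(d) *For $i=2,4$, define germs in $(X,Y)\in\mathcal H\oplus\mathcal H$ by*
$$\widetilde K=\Phi\Big(\sum_\ell A_\ell(\chi_\ell+Y_\ell)\Big)+4\beta I,\qquad\operatorname{Res}=\big(\chi_\ell+Y_\ell-B_\ell\phi_\ell(\widetilde K)\big)_\ell.$$
*Then $\widetilde K-K_i=(I\otimes\operatorname{row}\operatorname{Res})Z_i$, where $\widetilde K$, $\operatorname{row}\operatorname{Res}$ and $Z_i$ are right-bounded.*

The proof rests on two estimates.

### 4.1 Perturbing the Gibbs Response

On the strip $|\operatorname{Im}\lambda|<\pi/2$, we have $\operatorname{Re}\phi_\ell>0$ and $|\phi_\ell|,|1-\phi_\ell|\le1$. In particular, $\phi_\ell^{1/2}$ is holomorphic there. Let $\mathcal C$ be a known rectangular contour of length at most $P$, with $|\operatorname{Im}\lambda|\le1$, that surrounds the spectrum of $H$ at distance at least $1$. For $f$ bounded and holomorphic on the strip,
$$f(H+V)=\frac1{2\pi i}\oint_{\mathcal C}f(\lambda)(\lambda-H-V)^{-1}\,d\lambda.\tag{8}$$
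By the Neumann series, $V\mapsto f(H+V)$ is holomorphic and bounded by $P\sup|f|$ on the ball $|V|<1/2$. This holds in the left, right and two-sided norms.

**Lemma 4.2 (Response bounds).** *On the ball $|V|<1/2$, the map $V\mapsto w(H+V)$ is holomorphic and bounded by $P$ from the left norm to the weak norm. The same holds from the two-sided norm to the strong norm.*

*Proof.* In either Banach algebra, the Dyson series gives $|e^{it(H+sV)}|\le e^{|t|/2}$. So the element $V_s$ in Fact 2.2 has norm $O(1)$. Solve $\dot C_1=\frac12V_sC_1$ and $\dot C_2=\frac12C_2V_s$ on $[0,1]$, starting from $I$. Fact 2.2 gives $e^{H+V}=C_1e^HC_2$, where $C_1,C_2$ are holomorphic in $V$ and have norm $O(1)$.

Since $c_\ell\phi_\ell^p=\phi_\ell^{p-1}(1-\phi_\ell)e^x/N$, each component of $w(H+V)$ has the form $C_3(e^H/N)C_2$ with $|C_3|\le P$. For a constant matrix $M$, equation (1) gives
$$|C_3MC_2|_{\rm s}\le|C_3|_{\mathsf R}\|M\|_F|C_2|_{\mathsf L},\qquad|C_3MC_2|_{\rm w}\le|C_3|_{\mathsf L}|MC_2|_{\rm w}.$$
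Finally, $|MC_2|_{\rm w}\le\|M\|_F|C_2|_{\mathsf L}$, because $\|\sum_it_iMF_i\|_F\le\|M\|_F\|t\|_2\|\sum_iF_iF_i^\dagger\|^{1/2}$. Apply Lemma 3.1 with $M=e^H/N$. ∎

### 4.2 The Effect of the Filter

In cases 2 and 4, identity (2) controls only the right norm of the Hamiltonian. The next lemma uses the filter to control the left norm as well.

**Lemma 4.3 (Filter inequality).** *For matrix-valued germs $A,B,F$, we have $|\Phi(ABF)|_{\mathsf L}\le\|W\|\,|A|_{\mathsf L}\,|B|_{\rm w}\,|F|_{\rm s}$.*

*Proof.* It suffices to treat homogeneous germs, with $\theta=1$ and coefficients $A_i,B_j,F_k$. Put $M_{ik}=(I\otimes F_k)W(I\otimes A_i)$. Then
$$V_{ijk}:=\Phi(A_iB_jF_k)=\operatorname{Tr}_2[(I\otimes B_j)M_{ik}].$$
For fixed $i$ and $k$, the $V_{ijk}$ are linear combinations of the $N^2$ blocks $(I\otimes\langle x|)M_{ik}(I\otimes|y\rangle)$. The matrix of coefficients has operator norm $|B|_{\rm w}$. Hence
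$$\sum_jV_{ijk}V_{ijk}^\dagger\preceq|B|_{\rm w}^2\operatorname{Tr}_2[M_{ik}M_{ik}^\dagger].$$
Moreover, $\sum_iM_{ik}M_{ik}^\dagger\preceq\|W\|^2|A|_{\mathsf L}^2\,(I\otimes F_kF_k^\dagger)$. Take the partial trace and sum over $k$. ∎

### 4.3 Proof of Proposition 4.1

**Existence and (a).** Write $K=H+V$, and let $\Psi$ be the right side of (6) minus $H$. We apply Fact 2.3 in spaces of germs that vanish at $0$.

*Boundedness in cases 2 and 4.* Measure $V$ in the two-sided norm and the parameter $B-\Theta$ in the weak norm. Lemma 4.2 bounds $|A|_{\rm s}$. Equations (1), (2) and (8) then give $|\Psi|_{\mathsf R}\le P$. By (8) and Lemma 4.2, we also have
$$|A_\ell|_{\mathsf L}\le Pc_\ell,\qquad|\phi_\ell(K)|_{\rm s}\le P/c_\ell.$$
The factors $c_\ell$ cancel in Lemma 4.3, so $|\Psi|_{\mathsf L}\le P$.

*Boundedness in cases 1 and 3.* Measure $V$ in the left norm, $A-\Theta$ in the weak norm, and $B-\Theta$ in the strong norm. Equations (1), (2) and (8) give $|\Psi|_{\mathsf L}\le P$.

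*The inverse.* In every case $\partial_V\Psi(0,0)=\Phi\mathcal M\mathcal D$, acting coefficientwise. Here $\mathcal M=\mathcal M_1+\mathcal M_3$ in case 2, and $\mathcal M=\mathcal M_3$ otherwise. Factor this map as $\mathcal T\mathcal S$. In cases 2 and 4, take $\mathcal S=\mathcal D$ and $\mathcal T=\Phi\mathcal M$. In cases 1 and 3, take
$$\mathcal SV=\big(\Theta_\ell\,D\phi_\ell(H)[V]\big)_\ell,\qquad\mathcal TX=\Phi\Big(\sum_\ell\Theta_\ell X_\ell\Big).\tag{9}$$
Then $|\mathcal SV|_{\rm s}\le P|V|$. For the first choice this follows from Lemma 4.2 and Cauchy's estimate, and for the second from (1) and (8). Now
$$(I-\mathcal T\mathcal S)^{-1}=I+\big[(I-\mathcal T\mathcal S)^{-1}\mathcal T\big]\mathcal S.$$
By Lemma 3.2, the bracket has norm at most $P$ from $\mathcal H$ to matrices with the operator norm. It therefore maps the strong norm into the two-sided norm, because $\|\sum F_iF_i^\dagger\|$ and $\|\sum F_i^\dagger F_i\|$ are at most $\sum\|F_i\|^2$. This bounds the inverse by $P$.

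None of these bounds depends on $\theta$, and $|X|_{\rm w}=\theta$. Fact 2.3 with $\theta=1/P$ therefore gives $K_1$, $K_2$ and $K_4$. By Lemma 4.2, $u$ is bounded in the strong norm, so shrinking $\theta$ gives $K_3$. Lemma 4.2 also gives the remaining claims in (a).

**(b)** In case 2, the argument of $\Phi$ is $\sum_\ell c_\ell\phi_\ell(K)(\Theta_\ell+X_\ell)\phi_\ell(K)$. Thus $K_2(X^\dagger)^\dagger$ solves the same equation as $K_2(X)$. The solution germ is unique by the ordinary implicit function theorem.

**(c)** Put $F_i=G(K_i)-\Theta$, $\Gamma_j=\mathcal D\Phi\mathcal M_j$ and $\Gamma=I-\Gamma_1-\Gamma_3$. Differentiating (6) at $0$ gives $F_i'=\Gamma_1A'+\Gamma_2B'+\Gamma_3F_i'$. Hence $u'=\Gamma^{-1}\Gamma_2$, and
$$I-F_1'=(I-\Gamma_3)^{-1}\Gamma,\qquad I-F_3'=(I-\Gamma_3)^{-1}(\Gamma-\Gamma_2)\Gamma^{-1}(\Gamma+\Gamma_2).$$
By Lemma 3.2, both have inverses of norm at most $P$.

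Using the coefficients (7) of $\operatorname{col}F_i$, write $\operatorname{col}F_i=\mathcal J\operatorname{col}X$ with $\mathcal J=\sum_{r\ge1}S_r(I\otimes(\operatorname{col}X)^{\otimes(r-1)})$. This germ is left-bounded, and $\mathcal J(0)=F_i'$. By the Neumann series, $Z_i=(I-\mathcal J)^{-1}$ is left-bounded.

**(d)** Equations (1), (2) and (8) show that $\widetilde K$ and $\operatorname{row}\operatorname{Res}$ are right-bounded. Let $d=(\chi_\ell+Y_\ell-B_\ell\phi_\ell(K_i))_\ell$ and $C=(W\otimes I)(I\otimes\operatorname{col}A)$. By (2) and (6),
$$\widetilde K-K_i=(I\otimes\operatorname{row}d)\,C.$$
The resolvent identity gives
$$d_\ell-\operatorname{Res}_\ell=\frac1{2\pi i}\oint_{\mathcal C}\phi_\ell(\lambda)\,B_\ell(\lambda-\widetilde K)^{-1}(I\otimes\operatorname{row}d)\,C\,(\lambda-K_i)^{-1}d\lambda.$$
Thus $\operatorname{row}\operatorname{Res}=(\operatorname{row}d)(I-\mathcal J)$, where the $\ell$-th block column of $\mathcal J$ is
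$$\frac1{2\pi i}\oint_{\mathcal C}\phi_\ell(\lambda)\Big(\operatorname{row}\big(B_\ell(\lambda-\widetilde K)^{-1}\big)\otimes I_{\mathcal H}\Big)\Big(C(\lambda-K_i)^{-1}\otimes I\Big)d\lambda,$$
with tensor factors ordered appropriately. Every factor is right-bounded.

At the origin, $(\operatorname{row}X)\mathcal J(0)=\operatorname{row}(\mathcal S\mathcal TX)$ for every $X\in\mathcal H$, with $\mathcal S,\mathcal T$ as in (9). By Lemma 3.2, $(I-\mathcal S\mathcal T)^{-1}=I+\mathcal S(I-\mathcal T\mathcal S)^{-1}\mathcal T$ has norm at most $P$. Hence $Z_i=(I\otimes(I-\mathcal J)^{-1})C$ is right-bounded, and it satisfies the stated identity. ∎

## 5 A Calculus for State Conversion

### 5.1 Pairs and Slides

A *pair* from $\mathcal X$ to $\mathcal Y$ is a formal factorization $[S\,|\,T]$, with $T:\mathcal X\to\mathcal Z$ and $S:\mathcal Z\to\mathcal Y$. The *register* $\mathcal Z$ is known and occupies at most $P$ qubits. The factors $S$ and $T$ may be arbitrary functions of the input; the algorithm never implements them.

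A pair has *size* at most $\alpha$ if $\|S\|,\|T\|\le\sqrt\alpha$ on every input. When we display a pair whose factors have known norm bounds $s$ and $t$, we mean its rescaling of size $st$.

A *slide* is a move
$$[SE\,|\,T]\longleftrightarrow[S\,|\,ET]\qquad\text{with }E\text{ available}.$$
We write $F\sim F'$ *at cost $c$* if a known sequence of at most $P$ slides joins $F$ to $F'$ through pairs of size at most $c$. Two rescalings of a pair differ by sliding a scalar.

For intuition, imagine that $S$ and $T$ are evaluated on different inputs, as in the adversary method. The product $ST$ then changes only when the oracle slides.

We use the following operations.

- **Sum.** $[S|T]+[S'|T']=\big[(S\ \ S')\,\big|\binom T{T'}\big]$. Sizes add. Scalars multiply either factor, and $0$ is the pair with empty register.
- **Tensor product.** This is taken factorwise. Sizes multiply.
- **Adjoint.** $[S|T]^*=[T^\dagger|S^\dagger]$.
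- **Product.** A pair is *left* if it has the form $[S\,|\,I\otimes t]$ with $t$ a column vector. It is *right* if it has the form $[I\otimes s\,|\,T]$ with $s$ a row vector. We define
$$[S\,|\,I\otimes t]\,[S'|T']=[S(S'\otimes I)\,|\,T'\otimes t],\qquad[S'|T']\,[I\otimes s\,|\,T]=[S'\otimes s\,|\,(T'\otimes I)T].$$
  Sizes multiply. When both definitions apply, they agree up to the order of tensor factors.

Left pairs are closed under sums, products and tensor products, and so are right pairs. The adjoint exchanges the two classes. Every *column* ($\mathcal X=\mathbb C$) is left, and every *row* ($\mathcal Y=\mathbb C$) is right. For an operator $X$, put $X^{\mathsf L}=[X|I]$ and $X^{\mathsf R}=[I|X]$. Note that $W^{\mathsf L}\sim W^{\mathsf R}$ at cost $P$.

**Lemma 5.1 (Rules).** *For pairs of size at most $P$, the following hold.*

1. *At cost $P$, sums are associative and commutative, products are associative and distributive, and scalar pairs commute with every pair.*
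2. *At cost $P$, we have $[S|T]+[S'|T]\sim[S+S'|T]$ and $[S|T]+[S|T']\sim[S|T+T']$. Also $F-F\sim0$.*
3. *Suppose $F\sim F'$ at cost $c\ge1$. Then, at cost $Pc$, we may add a pair to both sides, tensor with an identity, take adjoints, multiply on the left by a left pair, or multiply on the right by a right pair.*

*Proof.* The identities in item 1 are known relabelings of the register, which are available. For item 2, slide the isometry $z\mapsto\lambda z\oplus\lambda'z$ or its adjoint, with $\lambda,\lambda'$ chosen to match the rescalings. Sliding the zero map gives $[0|T]\sim0$. For item 3, a slide by $E$ becomes a slide by $E\oplus I$, by $E\otimes I$, or by $E^\dagger$. ∎

### 5.2 Compiling a Derivation

**Lemma 5.2 (Compilation).** *Let $x,y$ be unit vectors depending on the input. Suppose $[x^\dagger|x]\sim[y^\dagger|y]+\mathcal E$ at cost $c$, where $\mathcal E$ has size at most $\delta^2$. Then a circuit with $Pc/\delta^2$ gates and queries, on $P+O(\log c)$ qubits, converts $x$ to within $O(\delta)$ of $y$. It announces success with probability $1/4-O(\delta)$.*

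*Proof.* Let the derivation be $[S_j|T_j]$ for $0\le j\le t$, with registers $\mathcal Z_j$ and slides $E_j$. Introduce unknowns $z_j\in\mathcal Z_j$ and one block equation per slide.

- If $T_{j+1}=E_jT_j$ and $S_j=S_{j+1}E_j$, use the equation $z_{j+1}-E_jz_j=0$, with multiplier $S_{j+1}$.
- If $T_j=E_jT_{j+1}$ and $S_{j+1}=S_jE_j$, use the equation $E_jz_{j+1}-z_j=0$, with multiplier $S_j$.

The vectors $z_j=T_j$ solve this system. In both cases, the multiplier turns the left side of the equation into $S_{j+1}z_{j+1}-S_jz_j$. These terms sum to $S_tz_t-x^\dagger z_0$.

Let $\mathcal L$ be the matrix of the system, with its first and last block columns multiplied by $\alpha=\delta/\sqrt{tc}$. It is the sum of two block-diagonal or block-shift contractions, so $\mathcal L/2$ is available. Put $x_\pm=|0\rangle x\pm|t\rangle y$.

The vector $(x,\alpha T_1,\dots,\alpha T_{t-1},T_t)$ lies in $\ker\mathcal L$ and is within $2\delta$ of $x_+$. The multipliers give a vector $h$ with $\|h\|\le tc/\delta$ and $\|\mathcal L^\dagger h-x_-\|\le\delta$.

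Let $D$ be the least odd integer with $D\ge2tc/\delta^2$, and define
$$p(\sin\vartheta)=\frac{\sin D\vartheta}{D\sin\vartheta}=\frac1D\sum_{|j|<D/2}\cos2j\vartheta.$$
Then $p(0)=1$, and on $[-1,1]$ we have $|p(z)|\le1$ and $|zp(z)|\le1/D$. The polynomial $p$ is a signed average of even Chebyshev polynomials. By Fact 2.1, $\Pi=p(\sqrt{\mathcal L^\dagger\mathcal L}/2)$ is a block of a circuit of size $PD$.

We have $\|\Pi x_+-x_+\|\le4\delta$ and $\|\Pi x_-\|\le\delta+2\|h\|/D\le2\delta$. Hence $\Pi|0\rangle x$ is within $3\delta$ of $x_+/2$. Run the circuit and measure its ancillas and the index $j$. Announce success if the ancillas are zero and $j=t$. ∎

Write $F\approx F'$ if $F\sim F'+\mathcal E$ at cost $P$, with $\mathcal E$ of size at most $P2^{-q}$. Write $F\approx_NF'$ if this holds with both bounds multiplied by $\sqrt N$. Both relations are symmetric, obey Lemma 5.1, and can be chained $P$ times.

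## 6 Cloning the Regularized Equilibrium

**Theorem 6.1 (Cloning).** *There is a known $J\le P$ such that, for every known $\beta\in[0,\beta_*]$, the scalar pair $e_\beta=[(\psi_\beta^{\otimes J})^\dagger\,|\,\psi_\beta^{\otimes J}]$ satisfies $e_\beta^2\approx_Ne_\beta$.*

By Lemma 5.2, this implies Theorem 1.1. Fix $\beta$, and abbreviate $\psi=\psi_\beta$, $v=v_\beta$ and $w=w(H)$. The proof has three steps.

1. Copies of $\psi$ make the left and right versions of $\operatorname{col}w$ close.
2. Their difference can therefore be substituted into the germs of Section 4. This gives two matching versions of the filtered Hamiltonian, at cost $P$.
3. Passing to the Gibbs response costs a factor $\sqrt N$, and stability then forces the difference to vanish.

### 6.1 Copies as a Catalyst

Let $k=[\psi^\dagger|\psi]$ and $\kappa=k^M$, for an even $M\le P$ chosen below. Both have size $1$.

A *fraction* is a formal quotient $F/\kappa^j$ with $j\le P$. Its size and type are those of the pair $F$. Fractions are added over a common denominator and multiplied in the usual way. Two fractions satisfy $\equiv$ if they satisfy $\approx$ after multiplication by a common $\kappa^j$, $j\le P$, that clears both denominators. We define $\equiv_N$ from $\approx_N$ in the same way. Lemma 5.1 carries over to fractions.

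A fraction is *small* if its size is at most $P/\sqrt M$, for a polynomial $P$ that does not depend on $M$.

**Lemma 6.2 (Small difference).** *There is a small column fraction $\Delta\equiv(\operatorname{col}w)^{\mathsf R}-(\operatorname{col}w)^{\mathsf L}$.*

*Proof.* Let $\Pi$ delete the coordinate $|0\rangle$, and put $D=\Pi-(\operatorname{col}w)\langle0|$. Then $Dv=0$. Sliding $\Pi$ and $\langle0|$ gives $[D|v]\sim(\operatorname{col}w)^{\mathsf R}-(\operatorname{col}w)^{\mathsf L}$. Now
$$\kappa\,[D|v]\sim\big[\,\|v\|\,(\psi^\dagger)^{\otimes M}\otimes D\ \big|\ \psi^{\otimes(M+1)}\big].$$
The average of the cyclic shifts of the $M+1$ registers is available and fixes the right factor. Slide it to the left. The left factor becomes an average of $M+1$ operators $D_i$, each with $D$ in a different position. Since $D\psi=0$, we have $D_iD_j^\dagger=0$ for $i\ne j$. The average therefore has norm at most $\|v\|\|D\|/\sqrt{M+1}$. Let $\Delta$ be the resulting pair divided by $\kappa$. ∎

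Taking components and adjoints of $\Delta$ gives small fractions
$$\xi\equiv(\operatorname{col}\Theta)^{\mathsf R}-(\operatorname{col}\Theta)^{\mathsf L},\qquad\zeta=\xi^*\equiv(\operatorname{row}\Theta)^{\mathsf L}-(\operatorname{row}\Theta)^{\mathsf R},\qquad\zeta_\chi\equiv(\operatorname{row}\chi)^{\mathsf L}-(\operatorname{row}\chi)^{\mathsf R}.\tag{10}$$

### 6.2 Substitution into Germs

Let $x$ be a small column fraction and $y$ a small row fraction. For a left-bounded or right-bounded germ with expansion (7), define, respectively,
$$F^{\mathsf L}(x)=\sum_{r\le q}S_r^{\mathsf L}(I\otimes x^{\otimes r}),\qquad F^{\mathsf R}(y)=\sum_{r\le q}(I\otimes y^{\otimes r})T_r^{\mathsf R}.$$
The first is a left fraction and the second is a right fraction.

All germs used below share a radius $\theta\ge1/P$ that does not depend on $M$. Choose $M$ so that every small fraction used below has size at most $\theta/2$. The $r$-th term of either sum then has size at most $P2^{-r}$. If $F(0)=0$, the sum is again small.

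**Lemma 6.3 (Substitution).** *Up to $\equiv$, left substitution preserves sums and products of left-bounded germs. The same holds for right substitution.*

*Proof.* Sums follow by collecting terms. For products, write $x=[s|t]$ after clearing denominators. The product of terms of degrees $r$ and $r'$ is
$$\big(S_r(S'_{r'}\otimes I)\big)^{\mathsf L}\big(I\otimes x^{\otimes(r+r')}\big).$$
The projector onto the symmetric subspace is available and fixes $t^{\otimes(r+r')}$. Sliding it to the left symmetrizes the coefficient. Collecting terms of equal degree gives the Taylor coefficients of the product, up to degree $q$. The remaining terms have total size at most $P2^{-q}$. The right version follows by taking adjoints. ∎

For a germ in two variables, we substitute the concatenated row $(y,y')$. If the germ involves only one of the variables, this agrees with one-variable substitution, by sliding the inclusion of the corresponding register.

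We will repeatedly use one rule. If $F,F'$ are left, $\widehat F,\widehat F'$ are right, $F\equiv\widehat F$ and $F'\equiv\widehat F'$, then
$$FF'\equiv F\widehat F'\equiv\widehat F\widehat F'.\tag{11}$$

**Lemma 6.4 (Matrix functions).** *Let $K$ be left-bounded and $\widehat K$ right-bounded, with $K(0)=\widehat K(0)=H$. If $K^{\mathsf L}(x)\equiv\widehat K^{\mathsf R}(y)$, then $f(K)^{\mathsf L}(x)\equiv f(\widehat K)^{\mathsf R}(y)$ for each $f=\phi_\ell^p$.*

*Proof.* For a known $\lambda\in\mathcal C$, let $Z$ and $\widehat Z$ be the substituted resolvents of $K$ and $\widehat K$. By Lemma 6.3,
$$Z\equiv Z(\lambda-\widehat K^{\mathsf R}(y))\widehat Z\equiv Z(\lambda-K^{\mathsf L}(x))\widehat Z\equiv\widehat Z.$$
In the relevant germ norm, the integrand of (8) is holomorphic and bounded within distance $1/4$ of $\mathcal C$. Apply Gaussian quadrature with $O(q)$ nodes on each segment of length at most $1/4$. This approximates both integrals within $P2^{-q}$ by the same known combination of $P$ resolvents, with coefficients bounded by $P$. Sum the relations above. ∎

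### 6.3 Matching the Two Filtered Hamiltonians

**Lemma 6.5 (Transfer).** *Let $(K,A,B)$ be case 1 or 3 of Proposition 4.1, and let $(\widehat K,\widehat A,\widehat B)$ be case 2 or 4. Suppose that $x,y$ are small and*
$$(\operatorname{col}A)^{\mathsf L}(x)\equiv(\operatorname{col}\widehat A)^{\mathsf R}(y),\qquad(\operatorname{row}B)^{\mathsf L}(x)\equiv(\operatorname{row}\widehat B)^{\mathsf R}(y).$$
*Then $(\operatorname{col}w(K))^{\mathsf L}(x)\equiv_N(\operatorname{col}w(\widehat K))^{\mathsf R}(y)$.*

*Proof.* Let $C=(B_\ell\phi_\ell(K))_\ell$. Then $\operatorname{row}C$ is left-bounded and $C(0)=\chi$. Define the small row fraction
$$\eta=(\operatorname{row}(C-\chi))^{\mathsf L}(x)+\zeta_\chi.$$
By (10),
$$(\operatorname{row}C)^{\mathsf L}(x)\equiv(\operatorname{row}\chi)^{\mathsf R}+\eta.\tag{12}$$

Let $\widetilde K$ and $\operatorname{Res}$ be the germs of Proposition 4.1(d) for $\widehat K$. Expand both $K$ and $\widetilde K$ using (2). The three factors match by (12), by $W^{\mathsf L}\sim W^{\mathsf R}$, and by the first hypothesis. Rule (11) gives
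$$K^{\mathsf L}(x)\equiv\widetilde K^{\mathsf R}(y,\eta).$$
Lemma 6.4, the second hypothesis and (11) now give
$$(\operatorname{row}C)^{\mathsf L}(x)\equiv\big(\operatorname{row}(\widehat B_\ell\phi_\ell(\widetilde K))_\ell\big)^{\mathsf R}(y,\eta).$$
Comparing with (12), we find $(\operatorname{row}\operatorname{Res})^{\mathsf R}(y,\eta)\equiv0$. Tensor with $I$ and multiply on the right by $Z_i^{\mathsf R}(y,\eta)$. Proposition 4.1(d) yields $\widetilde K^{\mathsf R}(y,\eta)\equiv\widehat K^{\mathsf R}(y)$. Hence $K^{\mathsf L}(x)\equiv\widehat K^{\mathsf R}(y)$, still at cost $P$.

The unit vector $\Omega/\sqrt N$ is available. By Lemma 6.4 and (11), for each $f=c_\ell\phi_\ell^p$,
$$N^{-1/2}(\operatorname{col}f(K))^{\mathsf L}(x)\equiv N^{-1/2}(\operatorname{col}f(\widehat K))^{\mathsf R}(y).$$
Multiply this derivation by $\sqrt N$ and assemble the components. ∎

This last step is the only source of a factor $\sqrt N$ in the paper.

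### 6.4 Proof of the Cloning Theorem

We apply Lemma 6.5 twice. Both times its hypotheses hold under $\equiv$, so the two costs add.

**First application.** Define the small column fraction $\xi'=\xi+(\operatorname{col}u)^{\mathsf R}(\zeta)$. By (10),
$$(\operatorname{col}\Theta)^{\mathsf L}+\xi'\equiv(\operatorname{col}G(K_2))^{\mathsf R}(\zeta),\qquad(\operatorname{row}\Theta)^{\mathsf L}\equiv(\operatorname{row}\Theta)^{\mathsf R}+\zeta.$$
These are the hypotheses for case 1 at $\xi'$ and case 2 at $\zeta$. The $p=1$ part of the conclusion gives
$$(\operatorname{col}G(K_1))^{\mathsf L}(\xi')\equiv_N(\operatorname{col}G(K_2))^{\mathsf R}(\zeta)\equiv(\operatorname{col}\Theta)^{\mathsf L}+\xi'.$$
Multiply the difference of the two ends on the left by $Z_1^{\mathsf L}(\xi')$. By Proposition 4.1(c), $\xi'\equiv_N0$. Taking adjoints and using Proposition 4.1(b), we obtain
$$\zeta':=(\xi')^*=\zeta+(\operatorname{row}u)^{\mathsf L}(\xi)\equiv_N0.\tag{13}$$

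**Second application.** By (10) and the definition of $\zeta'$,
$$(\operatorname{col}\Theta)^{\mathsf L}+\xi\equiv(\operatorname{col}\Theta)^{\mathsf R},\qquad(\operatorname{row}G(K_2))^{\mathsf L}(\xi)\equiv(\operatorname{row}\Theta)^{\mathsf R}+\zeta'.$$
These are the hypotheses for case 3 at $\xi$ and case 4 at $\zeta'$. Therefore
$$(\operatorname{col}w(K_3))^{\mathsf L}(\xi)\equiv_N(\operatorname{col}w(K_4))^{\mathsf R}(\zeta')\equiv_N(\operatorname{col}w)^{\mathsf R}.\tag{14}$$
The last relation follows from (13), since every nonconstant term is $I\otimes\zeta'$ times a right fraction of size at most $P$.

The $p=1$ part of (14) says that $(\operatorname{col}G(K_3))^{\mathsf L}(\xi)\equiv_N(\operatorname{col}\Theta)^{\mathsf L}+\xi$. Proposition 4.1(c) now gives $\xi\equiv_N0$. The nonconstant terms on the left of (14) therefore vanish as well. Thus $(\operatorname{col}w)^{\mathsf L}\equiv_N(\operatorname{col}w)^{\mathsf R}$, and so $v^{\mathsf L}\equiv_Nv^{\mathsf R}$.

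**Normalization.** Multiplying by $(v^\dagger)^{\mathsf L}$ gives $[v^\dagger|v]\equiv_N(\|v\|^2)^{\mathsf L}$. Taking adjoints gives $[v^\dagger|v]\equiv_N(\|v\|^2)^{\mathsf R}$. Hence
$$k^2\equiv(\|v\|^{-2})^{\mathsf L}\,[v^\dagger|v]^2\,(\|v\|^{-2})^{\mathsf R}\equiv_N1.$$
Clearing denominators, $k^{J+2}\approx_Nk^J$ for a known even $J\le P$. All bounds were uniform in $\beta$, so one $J$ serves for every $\beta$. Multiply by $k^{2i}$ for $0\le i<J/2$ and chain the relations to get $k^{2J}\approx_Nk^J$. ∎

## 7 The Square-Root-Time Solver

**Theorem 7.1 (Main theorem).** *Let $U$ be a block-encoded payoff observable on $\mathbb C^n\otimes\mathbb C^m$, and let $\varepsilon,\delta\in(0,1/2)$. There is an $\varepsilon$-equilibrium $(\rho,\sigma)$, depending only on $U$ and $\varepsilon$, such that a quantum algorithm prepares $\rho\otimes\sigma$ within trace distance $\delta$ using*
$$\frac{\sqrt n+\sqrt m}{\delta^2}\operatorname{poly}\Big(a,\frac1\varepsilon,\log\frac{nm}\delta\Big)$$
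*queries and gates, on $\operatorname{poly}(a,1/\varepsilon,\log(nm/\delta))$ qubits. With bounded error, $\operatorname{val}(U)$ can be estimated within $\varepsilon$ using $(\sqrt n+\sqrt m)\operatorname{poly}(a,1/\varepsilon,\log(nm))$ queries and gates.*

*For $\varepsilon=1/3$, estimating the value requires $\Omega(\sqrt n+\sqrt m)$ queries.*

### 7.1 Proof of the Main Theorem

**Following the path.** By Corollary 3.3, there is a known grid of at most $P$ points from $0$ to $\beta_*$ with the following property. For neighboring points $\beta,\beta'$, the vectors $x=\psi_\beta^{\otimes J}$ and $y=\psi_{\beta'}^{\otimes J}$ satisfy $\|x-y\|\le1/4$. Put $e=e_\beta$ and $e'=e_{\beta'}$. Then
$$e-e'\sim d:=[(x-y)^\dagger\,|\,x]+[y^\dagger\,|\,x-y],$$
and $d$ has size at most $1/2$. By Theorem 6.1,
$$d^3\sim e^3-3e^2e'+3ee'^2-e'^3\approx_Ne-e'\sim d.$$
Therefore $d\approx_Nd^3\approx_N\cdots\approx_Nd^{2q+1}$. The last pair has size below $2^{-q}$, so $e\approx_Ne'$.

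Since $H_0=0$, the vector $\psi_0$ is a known superposition of $|0\rangle$ and labeled maximally entangled states. It is available, and sliding it gives $e_0\sim1$. Chaining along the grid gives
$$1\approx_Ne_{\beta_*}.$$

**Preparing the strategies.** If $C_0$ is large enough, the error $P\sqrt N2^{-q}$ is at most $\delta^2$. Lemma 5.2 then prepares $\psi_{\beta_*}^{\otimes J}$ within $O(\delta)$, using $P\sqrt N/\delta^2$ gates and queries.

Keep one copy. Measure the label $p$, and measure $\{\Pi_A,\Pi_B\}$ on the first matrix register. By Lemma 3.1 and (5), the outcome $(3/2,A)$ has probability $\tau_A/\|v\|^2=\Omega(1/\log N)$. Given that outcome, the register has reduced state $\rho$. The outcome $(3/2,B)$ gives $\sigma$ in the same way. Decrease $\delta$ by a factor $O(\log N)$ and repeat $O(\log N\log(1/\delta))$ times. This produces $\rho\otimes\sigma$ within the required error.

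**Estimating the value.** We have $|\operatorname{Tr}[U(\rho\otimes\sigma)]-\operatorname{val}(U)|\le\varepsilon$. Hadamard tests of $O$ on $O(1/\varepsilon^2)$ preparations with $\delta=\varepsilon$ estimate the payoff within $O(\varepsilon)$. Rescale $\varepsilon$ by a constant.

**Lower bound.** For a bit string $z$, the games $\operatorname{diag}(z)\otimes I$ and $-I\otimes\operatorname{diag}(z)$ have values $\operatorname{OR}(z)$ and $-\operatorname{OR}(z)$. The bound follows from the optimality of Grover search [BBBV97]. ∎

### 7.2 Applications

Consider the SDP
$$\mathrm{OPT}=\max_{X\succeq0}\big\{\operatorname{Tr}(CX):\ \operatorname{Tr}_1[A(X\otimes I)]\preceq B\big\}=\min_{Y\succeq0}\big\{\operatorname{Tr}(BY):\ \operatorname{Tr}_2[A(I\otimes Y)]\succeq C\big\},$$
where $A$, $B$ and $C$ are Hermitian on $\mathbb C^n\otimes\mathbb C^m$, $\mathbb C^m$ and $\mathbb C^n$. Assume strong duality, with optimizers satisfying $\operatorname{Tr}X^\star\le R$ and $\operatorname{Tr}Y^\star\le r$, where $R,r\ge1$. Assume also that $\|A\|,\|C\|\le1$ and $\|B\|\le R$. The SDPs of [BDGV26] are the case $A=\sum_jA_j\otimes|j\rangle\langle j|$ and $B=\operatorname{diag}(b)$.

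**Corollary 7.2 (Matrix inequality constraints).** *If $A,B,C$ are $s$-sparse and given by sparse oracles, then $\mathrm{OPT}$ can be estimated within $\varepsilon$ in quantum time $\widetilde O\big(s(\sqrt n+\sqrt m)\big)\cdot\operatorname{poly}(Rr/\varepsilon)$.*

*Proof.* We use the standard reduction to a game, as in [BDGV26]. Add one coordinate to $\mathbb C^n$, and extend $A$ and $C$ by zero. For $t\in[-R,R]$, define on $\mathbb C^{n+1}\otimes(\mathbb C^m\oplus\mathbb C)$ the observable
$$U_t=\tfrac12\big[(I\otimes B/R-A)\oplus(C-tI/R)\big].$$
If $t\le\mathrm{OPT}$, the strategy $X^\star/R\oplus(1-\operatorname{Tr}X^\star/R)$ shows that $\operatorname{val}(U_t)\ge0$. If $t\ge\mathrm{OPT}$, the strategy $(Y^\star\oplus1)/(1+\operatorname{Tr}Y^\star)$ shows that $\operatorname{val}(U_t)\le-(t-\mathrm{OPT})/(4Rr)$. Binary search on $t$ thus needs logarithmically many value estimates, each to accuracy $\Theta(\varepsilon/(Rr))$.

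Sparse block-encoding followed by uniform singular value amplification [GSLW19] encodes a matrix within $\eta$ of $U_t/2$, using $s\operatorname{polylog}(nm/\eta)$ queries and gates. Take $\eta$ to be a small multiple of $\varepsilon/(Rr)$, and apply Theorem 7.1 to the Hermitian part of that matrix. ∎

**Corollary 7.3 (Refereed games).** *Suppose a referee circuit of size $T$ receives one $w$-qubit message from each of two competing players. The game value can be estimated within $1/\operatorname{poly}(T)$ in quantum time $2^{w/2}\operatorname{poly}(T)$ and space $\operatorname{poly}(T)$.*

*Proof.* Running the referee, marking acceptance and uncomputing gives a block-encoding of the acceptance operator. Apply Theorem 7.1 with $n=m=2^w$. ∎
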